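# Safety stock at the best ask and the cost of latency in a stochastic limit order book

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the fluid limit order book of Maglaras, Moallemi and Zheng, the optimal buyer holds the best-ask queue at an arbitrarily small positive length. We ask how long that queue must be when orders are random and the buyer sees the book with delay $\Delta$. We model the ask side, with Poisson flows of order $n$ whose rates do not depend on the price level. The buyer uses market orders, and her fluid solution ends strictly inside a level above the initial best ask. As $n\to\infty$, the optimal expected cost exceeds the fluid cost by an amount of exact order $\log n+\sqrt{n\Delta\log n}$ when other participants' market orders have bounded size. The order is $n^{2/(1+\alpha)}+\sqrt{n\Delta\log n}$ when their sizes have a power tail of index $\alpha>1$. A schedule fixed in advance therefore attains the zero-latency order precisely when $\alpha<3$. We identify the leading constant and asymptotically optimal policies in every case except $\alpha<3$ with non-vanishing latency.

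## 1. Introduction

An execution algorithm that buys over a few minutes draws on two sources of liquidity: the sell orders already resting in the book, and those that will arrive while it works. Maglaras, Moallemi and Zheng (2015), henceforth MMZ, show how to combine the two in a fluid queueing model. Their buyer takes almost the whole best-ask queue at once, absorbs the net inflow to that queue until the deadline, and then sweeps higher prices. The queue is held at a length $\varepsilon>0$. It must stay positive, because an empty queue moves the price. It should be small, because resting orders get canceled.

In the fluid model $\varepsilon$ is a technical device whose cost vanishes. In a book with random orders, a queue of a few lots disappears almost immediately, and a buyer who acts on stale data does not know how many lots are left. The size of $\varepsilon$ is then a real decision. Our goal is to determine this *safety stock*, its cost, and its dependence on the buyer's speed.

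The contributions of the paper are the following. (a) We find the exact order of the gap between the stochastic and fluid optimal costs, uniformly in the latency. The range runs from a trader who reacts instantly to one who never observes the book. (b) For bounded market order sizes we find the leading constant at every latency. The leading term is linear in the latency up to an explicit threshold and grows more slowly beyond it. (c) For sizes with a power tail of index $\alpha$, we show that speed can improve the order of the gap if and only if $\alpha\ge3$. We obtain the constant when $\alpha\ge 3$ or the latency tends to zero.

The lower bounds hold for all policies, and the upper bounds come from one explicit rule. The results concern the market order part of the MMZ problem, under Assumptions 1–3 below. We do not model the bid side or passive orders.

**Literature review.** Our book is a stochastic version of the ask side of MMZ, whose model builds on Cont et al. (2010). MMZ work directly with the fluid equations and do not estimate the error of doing so.

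The closest work on latency is Moallemi and Sağlam (2013). They price a single limit order against a Brownian quote and obtain a latency cost of order $\sqrt{\Delta\log(1/\Delta)}$. Our square-root regime reflects a similar balance between a safety margin and a Gaussian tail. Here the margin is a quantity of shares, and it must protect a queue for the whole horizon. Lehalle and Mounjid (2016) compute latency costs numerically for a limit order in a queueing model. Cartea and Sánchez-Betancourt (2021) and Ma et al. (2025) study the choice of limit prices under delay. To our knowledge, the cost of harvesting a queue without depleting it has not been determined, even at zero latency.

A separate literature uses safety stocks to implement fluid controls, often at a logarithmic scale; see Maglaras (2000), Bell and Williams (2001), and Meyn (2005). Glasserman (1997) sizes safety stocks through exponential tail estimates, and Anunrojwong et al. (2026) find a logarithmic reserve in online trading with storage. Our problem also resembles the dividend problem of de Finetti (1957), with purchases as dividends and depletion as ruin. Avram et al. (2015) treat ruin penalties in that problem, and Bayraktar and Egami (2010) treat implementation delays. We borrow three standard ideas: controlling a forecast that accounts for orders in transit (Karlin and Scarf, 1958), Cramér's exponential change of measure, and the separate treatment of large jumps (Nagaev, 1979).

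Section 2 describes the book and Section 3 states the execution problem. Section 4 gives the policy and the main results, and Section 5 evaluates the resulting costs. Proofs are in the Appendix.

## 2. The Stochastic Limit Order Book

We consider a sequence of markets indexed by an activity level $n$. Quantities are measured in lots.

**Prices and queues.** The ask prices are $p_i=p_0+i\delta$ for $0\le i\le N$, with $\delta>0$. Level $i<N$ holds $Q_i(t)$ lots, and level $N$ has unlimited supply. The best ask is $a_t:=\min\{i:Q_i(t)>0\}$.

**Limit order arrivals.** Sell orders of one lot arrive at rate $n\lambda$ at each level $i$ with $a_t\le i<N$. As in MMZ, none arrive below the best ask, so $a_t$ never decreases.

**Limit order cancellations.** Each resting lot is canceled at rate $\gamma>0$.

**Market order arrivals.** Other participants send buy orders at rate $n\nu>0$. Their sizes are independent copies of a positive integer random variable $\xi$. Each order is filled at the lowest available prices.

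These flows are driven by independent Poisson random measures, with cancellations obtained by thinning. The arrival clock of a level keeps running after the level closes, and its events are then ignored. Let $\mathcal F_t$ be the history of these measures up to time $t$, together with any independent initial randomization. Set
$$\mu:=\nu\,\mathbb E\xi,\qquad \kappa:=\lambda-\mu,\qquad \bar q:=\lambda/\gamma,\qquad \sigma^2:=\lambda+\nu\,\mathbb E\xi^2 .$$

**Assumption 1** (Rates and Initial Conditions). *We have $\kappa>0$, $Q_0(0^-)=nq_0$ with $q_0>0$, and $Q_i(0^-)=n\bar q$ for $0<i<N$.*

Initial queues and the trader's target are rounded to integers. This affects our formulas only by $O(1)$.

**Assumption 2** (Order Sizes). *Either* **(B)** *$\xi$ is bounded, or* **(P)** *$\mathbb P(\xi>x)\sim cx^{-\alpha}$ for some $c>0$ and $\alpha>1$.*

## 3. The Optimal Execution Problem with Latency

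A trader must buy $nC$ lots by time $T$ using market orders. Her latency $\Delta\in[0,T]$ is the total time for market data to reach her and for her order to reach the exchange. Write $\underline t:=(t-\Delta)^+$.

**Definition 1** (Admissible Policy). *A policy is a nondecreasing, right continuous, integer valued process $S$ of cumulative purchases, with $S(0^-)=0$ and $S(T)=nC$, such that $S(t)$ is $\mathcal F_{\underline t}$-measurable for every $t$.*

If her order coincides with another event, the other event is processed first. The case $\Delta=T$ describes a schedule fixed in advance. Let $C_i$ be the number of lots she buys at level $i$. Her cost is $\Pi(S):=\sum_ip_iC_i$.

**Assumption 3** (Order Size of the Trader). *For some integer $k$ with $1\le k<N$,*
$$q_0+\kappa T+(k-1)\bar q<C<q_0+\kappa T+k\bar q .$$

**Objective function.** The fluid solution of MMZ (their Lemma 3) buys $n(q_0+\kappa T)$ lots at level $0$, then $n\bar q$ at each of the levels $1,\dots,k-1$, and the remainder at level $k$. It costs
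$$F_n:=np_kC-n\delta\Big(k(q_0+\kappa T)+\tfrac12k(k-1)\bar q\Big).$$
We study the gap
$$R_n(\Delta):=\inf_S\mathbb E\,\Pi(S)-F_n .$$
The latency $\Delta=\Delta_n$ may depend on $n$. All other parameters are fixed.

**Dynamics at the best ask.** Let $\tau$ be the time at which level $0$ is emptied, with $\tau=\infty$ if this never happens. Consider the count of the level-$0$ arrival clock, minus the volume of others' market orders, minus the cancellations at level $0$. Subtracting its compensator $\kappa nt-\gamma\int_0^tQ_0\,dr$ gives a martingale $M$. Define $X$ by
$$e^{\gamma t}X(t)=nq_0+\int_{[0,t]}e^{\gamma r}\big(\kappa n\,dr-dS(r)+dM(r)\big).\tag{1}$$
Then $X(t)=Q_0(t)>0$ for $t<\tau$, and $X(\tau)\le0$. We split $X$ as
$$X(t)=Y(t)+W(t),\qquad W(t):=\int_{\underline t}^te^{-\gamma(t-r)}\,dM(r).\tag{2}$$
The term $Y(t)$ is $\mathcal F_{\underline t}$-measurable. It is the trader's forecast of the queue, net of her own orders in transit, and $W(t)$ is her forecast error.

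## 4. The Asymptotically Optimal Execution Policy

The analysis has three steps. (a) We express the gap through cancellations at the best ask and time spent at higher prices (Lemma 1). (b) We show that every good policy keeps a certain stock in the queue (Lemma 2). (c) We construct a policy and bound its depletion risk and its cost (Lemmas 3–4). Theorems 1–3 combine these steps.

We use the scales
$$m_n:=\begin{cases}\log n&\text{under (B)},\\ n^{2/(1+\alpha)}&\text{under (P)},\end{cases}\qquad b_n:=m_n+\sqrt{n\Delta\log n},\qquad \eta_n:=(\log n)^{-1/4}.$$

**Lemma 1** (Cost Decomposition). *Uniformly over latencies and policies,*
$$\frac{\mathbb E\,\Pi(S)-F_n}{\delta}=\mathbb EZ+O\big(\eta_nn\,\mathbb E(T-\tau)^+\big)+o(m_n),$$
*where*
$$Z:=\int_0^T\Big(\kappa n\,(a_t\wedge k)+\gamma(k-a_t)^+Q_{a_t}(t)\Big)dt+\sum_{i<k}(k-i)Q_i(T)+\sum_{i>k}(i-k)C_i .$$

Every term of $Z$ is nonnegative, so
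$$\mathbb EZ\ \ge\ J:=\mathbb E\Big[k\gamma\int_0^TQ_0(t)\,dt+\kappa n(T-\tau)^+\Big].\tag{3}$$
This is the basic trade-off. A lot canceled at the best ask must be replaced $k$ ticks higher. Depletion adds one tick to the price of all the remaining inflow.

**Stock against ordinary fluctuations.** Put
$$\Delta^\circ:=\Delta\vee n^{-1},\qquad \Lambda_n:=\tfrac12\log\big(n/(\Delta^\circ)^3\big),$$
and note that $\Lambda_n\asymp\log n$. The following count, which ignores logarithms, motivates this definition. Depletion costs about $n$, there are $1/\Delta^\circ$ opportunities for it, and the stock costs about $\sqrt{n\Delta^\circ}$. The tolerable risk per opportunity is thus $e^{-\Lambda_n}$.

Under (B), define
$$\varphi(\theta):=\lambda(e^{-\theta}-1+\theta)+\nu\,\mathbb E(e^{\theta\xi}-1-\theta\xi).$$
The ratio $\varphi(\theta)/\theta$ increases strictly from $0$ to $\infty$. Let $\theta^*$ be the point where it equals $\kappa$, and set
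$$\beta(d):=\min_{0<\theta\le\theta^*}\frac{2+d\,\varphi(\theta)}{\theta},\qquad d\ge0.\tag{4}$$

We distinguish two regimes. Every sequence of latencies has a subsequence in one of them.

- In the *logarithmic regime*, (B) holds and $n\Delta_n/\log n\to d<\infty$. We set $B_n(t):=\beta(d)\log n$.
- In the *large-stock regime*, either (B) holds and $n\Delta_n/\log n\to\infty$, or (P) holds. We set
$$B_n(t):=\sqrt{2\Lambda_n\,n\,v(t\wedge\Delta_n)},\qquad v(u):=\sigma^2\,\frac{1-e^{-2\gamma u}}{2\gamma},\tag{5}$$
with the convention $v\equiv0$ when $\sigma^2=\infty$, that is, when $\alpha\le2$.

**Lemma 2** (Necessary Stock). *Consider either regime. Under (P), assume also that $m_n=O(\sqrt{n\Delta_n\log n})$. If a sequence of policies satisfies $\mathbb E(T-\tau)^+=O(b_n/n)$, then for every $\varepsilon>0$,*
$$\int_0^T\mathbb P\big(Q_0(t)<(1-\varepsilon)B_n(t)\big)\,dt\to0 .$$

**Stock against a single large order.** Under (P), a queue of length $x$ is emptied by one order at a rate of about $n\nu cx^{-\alpha}$. In view of (3), we introduce the cost rate
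$$\Phi_n(t,x):=k\gamma x+c\kappa\nu n^2(T-t)\,x^{-\alpha}.$$
It is convex in $x>0$, with minimizer
$$U_n(t):=\Big(\frac{\alpha c\kappa\nu\,n^2(T-t)}{k\gamma}\Big)^{1/(1+\alpha)}.$$
Under (B), set $U_n\equiv0$. The policy holds the larger of the two stocks.

**Definition 2** (Safety Stock Policy). *Fix $\varepsilon\in(0,1)$. Let*
$$H(t):=\max\{B_n(t),U_n(t)\}+4\varepsilon b_n,\qquad \rho_n:=\sqrt{\eta_n+\Delta_n}.$$
*Until the order is complete, trade as follows.*

*(a) For $t<T\wedge(\tau+\Delta)$, buy the fewest lots that keep $Y(t)<H(t)+1$.*

*(b) For $\tau+\Delta\le t<T$, raise $S(t)$ to $\lfloor n(q_0+\bar q-\rho_n+\kappa t)\rfloor$ whenever it is below that value.*

*(c) At time $T$, buy the remainder.*

Stage (b) is a fallback, used only after the trader learns that the price has moved. For the next lemma, let $w_n:=\Delta+4\max_tH(t)/(\kappa n)$ and
$$H_*(r):=\min\{H(s):s\in[0,T],\ |s-r|\le w_n\}-3\varepsilon b_n\ \ge\ \varepsilon b_n .$$

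**Lemma 3** (Depletion Risk). *In either regime, under the safety stock policy, there is an event $G$ with $n\mathbb P(G^c)=o(m_n)$ such that, uniformly in $t<T$,*
$$\mathbb P(G,\ \tau\le t)\le n\nu\int_0^t\mathbb P\big(\xi>H_*(r)\big)\,dr+o(b_n/n).\tag{6}$$
*In particular, $\mathbb P(G,\tau<T)=O(b_n/n)$. It is $o(b_n/n)$ under (B), and under (P) when $m_n=o(b_n)$.*

**Lemma 4** (Cost of the Policy). *In the setting of Lemma 3, for some constant $K$,*
$$\frac{\mathbb E\,\Pi(S)-F_n}{\delta}\le k\gamma\int_0^TH(t)\,dt+Kn\,\mathbb P(G,\tau<T)+o(b_n).$$
*If $\Delta_n\to0$, the middle term can be replaced by $\kappa n\,\mathbb E[(T-\tau)^+;G]$.*

The main results follow. Assumptions 1–3 are in force in all three.

**Theorem 1** (Order of the Gap). *There are constants $0<K_1<K_2$ such that, for all large $n$ and all $\Delta\in[0,T]$,*
$$K_1\big(m_n+\sqrt{n\Delta\log n}\big)\le R_n(\Delta)\le K_2\big(m_n+\sqrt{n\Delta\log n}\big).$$

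**Theorem 2** (Bounded Order Sizes). *Suppose (B) holds.*

*(i) If $n\Delta_n/\log n\to d\in[0,\infty)$, then $R_n(\Delta_n)\sim k\delta\gamma T\,\beta(d)\log n$.*

*(ii) If $n\Delta_n/\log n\to\infty$, then*
$$R_n(\Delta_n)\sim k\delta\gamma\sqrt{n\log(n/\Delta_n^3)}\int_0^T\sqrt{v(t\wedge\Delta_n)}\,dt .$$

**Theorem 3** (Power-Tailed Order Sizes). *Suppose (P) holds, and let*
$$\Gamma_n:=\delta\int_0^T\inf_{x>B_n(t)}\Phi_n(t,x)\,dt .$$
*For every sequence of latencies, $R_n(\Delta_n)\ge(1-o(1))\Gamma_n$. If $\Delta_n\to0$ or $\alpha\ge3$, then $R_n(\Delta_n)\sim\Gamma_n$.*

Whenever Theorem 2 or 3 gives an asymptotic equivalent, the proof shows that the safety stock policy attains it within a factor $1+O(\varepsilon)+o(1)$.

## 5. A Latency Correction to the Market Impact Cost

The optimal expected price per lot is the fluid price plus $R_n(\Delta)/(nC)$. We now evaluate this correction in the main cases.

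(a) *No latency.* If all market orders are for one lot, then $\theta^*=\log(\lambda/\mu)$ and
$$R_n(0)\sim k\delta\gamma T\,\frac{2\log n}{\log(\lambda/\mu)} .$$
The infinitesimal queue of the fluid policy becomes about $2\log n/\log(\lambda/\mu)$ lots.

(b) *Short latency.* Under (B), let $g(\theta):=\theta\varphi'(\theta)-\varphi(\theta)$, which is increasing, and let $d^*:=2/g(\theta^*)$. The derivative of the ratio in (4) is $(dg(\theta)-2)/\theta^2$. Hence
$$\beta(d)=\frac{2}{\theta^*}+\kappa d\qquad\text{for }d\le d^*.$$
Beyond $d^*$, the function $\beta$ lies strictly below this line, and $\beta(d)\sim2\sigma\sqrt d$ as $d\to\infty$. Below the threshold, the extra stock is just the expected inflow $\kappa n\Delta$ that the trader has not yet seen. For unit sizes, $d^*=2/(\kappa\theta^*)$, so the linear phase ends exactly when latency has doubled the leading term.

(c) *Longer latency.* Under (B), if $\Delta_n=n^{-a}$ with $0<a<1$, then
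$$R_n(\Delta_n)\sim k\delta\gamma T\sigma\sqrt{(1+3a)\,n\Delta_n\log n}.$$
The best fixed schedule has gap $R_n(T)\sim k\delta\gamma\sqrt{n\log n}\int_0^T\sqrt{v(t)}\,dt$.

(d) *Power tails.* Under (P), if $\Delta_n\to0$ and $\Delta_n=o\big(n^{(3-\alpha)/(1+\alpha)}/\log n\big)$, then
$$R_n(\Delta_n)\sim R_n(0)\sim k\delta\gamma T\,\frac{(1+\alpha)^2}{\alpha(2+\alpha)}\Big(\frac{\alpha c\kappa\nu Tn^2}{k\gamma}\Big)^{1/(1+\alpha)}.$$
For $\alpha<3$ the second condition is automatic, so every vanishing latency gives the same leading term. The stock held against one large order already covers the forecast error. By Theorem 1, $R_n(T)=O(R_n(0))$ if and only if $\alpha<3$. We do not determine the constant for $\alpha<3$ and non-vanishing latency.

Gopikrishnan et al. (2000) report a tail index near $3/2$ for trade sizes. At that value, the correction per lot is of order $n^{-1/5}$ at every latency. This comparison is only indicative, since our order sizes are independent of the displayed depth.

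## References

J. Anunrojwong, A. Kumar, and R. Kumar. Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285, 2026.

F. Avram, Z. Palmowski, and M. R. Pistorius. On Gerber–Shiu functions and optimal dividend distribution for a Lévy risk process in the presence of a penalty function. *Annals of Applied Probability*, 25, 2015.

E. Bayraktar and M. Egami. A unified treatment of dividend payment problems under fixed cost and implementation delays. *Mathematical Methods of Operations Research*, 71, 2010.

S. L. Bell and R. J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy. *Annals of Applied Probability*, 11, 2001.

Á. Cartea and L. Sánchez-Betancourt. The shadow price of latency: Improving intraday fill ratios in foreign exchange markets. *SIAM Journal on Financial Mathematics*, 12:254–294, 2021.

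R. Cont, S. Stoikov, and R. Talreja. A stochastic model for order book dynamics. *Operations Research*, 58:549–563, 2010.

B. de Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. *Transactions of the XVth International Congress of Actuaries*, 2, 1957.

P. Glasserman. Bounds and asymptotics for planning critical safety stocks. *Operations Research*, 45, 1997.

P. Gopikrishnan, V. Plerou, X. Gabaix, and H. E. Stanley. Statistical properties of share volume traded in financial markets. *Physical Review E*, 62, 2000.

S. Karlin and H. Scarf. Inventory models of the Arrow–Harris–Marschak type with time lag. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 1958.

C.-A. Lehalle and O. Mounjid. Limit order strategic placement with adverse selection risk and the role of latency. arXiv:1610.00261, 2016.

C. Ma, G. P. Saggese, and P. Smith. The effect of latency on optimal order execution policy. arXiv:2504.00846, 2025.

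C. Maglaras. Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality. *Annals of Applied Probability*, 10, 2000.

C. Maglaras, C. C. Moallemi, and H. Zheng. Optimal execution in a limit order book and an associated microstructure market impact model. Working paper, 2015.

S. Meyn. Dynamic safety-stocks for asymptotic optimality in stochastic networks. *Queueing Systems*, 50, 2005.

C. C. Moallemi and M. Sağlam. The cost of latency in high-frequency trading. *Operations Research*, 61:1070–1086, 2013.

S. V. Nagaev. Large deviations of sums of independent random variables. *Annals of Probability*, 7, 1979.

## A. Proofs

Throughout, $n$ is large. The positive constants $K$ and $c'$ may change from line to line and may depend on the model parameters and on $\varepsilon$.

Under (P), fix $p\in((1+\alpha)/2,\alpha)$. Then $\mathbb E\xi^p<\infty$. Since $(3-\alpha)/2\le2/(1+\alpha)$, both $n^{1/p}$ and $n^{2-p}$ are smaller than $m_n$ by a power of $n$. Under (B), put $p=2$.

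For a truncation level $h$, write
$$\varphi_h(\theta):=\lambda(e^{-\theta}-1+\theta)+\nu\,\mathbb E[e^{\theta\xi}-1-\theta\xi;\ \xi\le h],\qquad \sigma_h^2:=\lambda+\nu\,\mathbb E[\xi^2;\ \xi\le h].$$

**Proof of Lemma 1.** Let $\pi_i:=(k-i)^+$. Then
$$\Pi(S)=np_kC-\delta\sum_i\pi_iC_i+\delta\sum_{i>k}(i-k)C_i.\tag{A.1}$$

We track the weighted content $\sum_{i<k}\pi_iQ_i$. Another participant's order of size $\xi$, arriving when the best ask is $a$, removes weight $\pi_a\xi$ unless $a<k$ and the order overflows that level. Each overflow raises the best ask, so there are at most $k$ exceptions. Their total effect is at most $k^2\xi_{\max}$, where $\xi_{\max}$ is the largest order in $[0,T]$.

Under (B), $\xi_{\max}$ is bounded. Under (P), $\mathbb E\xi_{\max}\le(n\nu T\,\mathbb E\xi^p)^{1/p}=o(m_n)$. Replacing each flow by its compensator therefore gives
$$\begin{aligned}\mathbb E\sum_i\pi_iC_i={}&\sum_{i<k}\pi_i\big(Q_i(0^-)-\mathbb EQ_i(T)\big)+\mathbb E\int_0^T\pi_{a_t}\big(\kappa n-\gamma Q_{a_t}(t)\big)dt\\&-\gamma\sum_{0<i<k}\pi_i\int_0^T\mathbb E[Q_i(t)-n\bar q;\ a_t<i]\,dt+o(m_n).\end{aligned}\tag{A.2}$$

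On $\{a_t<i\}$, no market order has reached level $i$. There $Q_i(t)$ equals the $M/M/\infty$ queue $Q_i^\infty(t)$ driven by the same Poisson measures. That queue has mean $n\bar q+O(1)$ and variance $O(n)$. Pass to the complementary event $\{a_t\ge i\}\subset\{\tau\le t\}$ and use $|x|\le\eta_nn+x^2/(\eta_nn)$. This yields
$$\big|\mathbb E[Q_i^\infty(t)-n\bar q;\ a_t<i]\big|\le\eta_nn\,\mathbb P(\tau\le t)+O(1/\eta_n).$$
The integral of the right side is $\eta_nn\,\mathbb E(T-\tau)^++o(m_n)$. Substitute (A.2) into (A.1), subtract $F_n$, and use $k-\pi_a=a\wedge k$. ■

**Proof of Lemma 2.** Fix a small $\varepsilon>0$. All estimates are uniform in $t\in[\varepsilon,T-2\varepsilon]$. The hypotheses imply
$$\sigma^2<\infty,\qquad B_n(t)\asymp b_n\le K\sqrt{n\Delta^\circ}\log n,\qquad \mathbb P(\tau\le T-\varepsilon)=O(b_n/n).$$
In the large-stock regime they also imply $n\Delta/\log n\to\infty$. Define
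$$A_t:=\{\tau>\underline t,\ Y(t)\le(1-3\varepsilon)B_n(t)\}\in\mathcal F_{\underline t}.$$
For any $\bar t\ge t$, equation (1) and $dS\ge0$ give
$$X(\bar t)\le Y(t)^++\kappa n(\bar t-t)+I,\qquad I:=\int_{\underline t}^{\bar t}e^{-\gamma(\bar t-r)}\,dM(r).\tag{A.3}$$

*Step 1: a change of measure.* Let $f(r):=\theta e^{-\gamma(\bar t-r)}$, and let $h$ be a constant. Define $\tilde{\mathbb P}$ by changing two intensities on $(\underline t,\bar t]$. Multiply that of the level-$0$ arrival clock by $e^{-f(r)}$, and that of market orders of size $y\le h$ by $e^{yf(r)}$. Then $\tilde{\mathbb P}=\mathbb P$ on $\mathcal F_{\underline t}$. With $L:=\log(d\tilde{\mathbb P}/d\mathbb P)$,
$$\tilde{\mathbb E}L=n\int_{\underline t}^{\bar t}\big(f\varphi_h'(f)-\varphi_h(f)\big)dr,\qquad \tilde{\mathbb E}I=-n\int_{\underline t}^{\bar t}e^{-\gamma(\bar t-r)}\varphi_h'(f)\,dr .$$
We choose $\theta$, $\bar t$ and $h$ so that
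$$\tilde{\mathbb E}L\le(1-\varepsilon/3)\Lambda_n,\qquad -\tilde{\mathbb E}I-\kappa n(\bar t-t)\ge(1-2\varepsilon)B_n(t).\tag{A.4}$$

In the large-stock regime, take $\bar t=t$ and $\theta=(1-\varepsilon)\sqrt{2\Lambda_n/(nv(t\wedge\Delta))}$, which tends to zero. Expanding $\varphi_h$ at zero gives
$$\tilde{\mathbb E}L\sim\frac{\sigma_h^2}{\sigma^2}(1-\varepsilon)^2\Lambda_n,\qquad -\tilde{\mathbb E}I\sim\frac{\sigma_h^2}{\sigma^2}(1-\varepsilon)B_n(t).$$
So (A.4) holds if $h$ is large.

In the logarithmic regime, $\Lambda_n\sim2\log n$. Let $h$ bound $\xi$, and let $\theta$ minimize $(2-\varepsilon+d\varphi(\theta))/\theta$ over $(0,\theta^*]$. Put $u:=(2-\varepsilon)/g(\theta)$, where $g(\theta)=\theta\varphi'(\theta)-\varphi(\theta)$. The first-order condition gives $u\ge d$, with equality unless $\theta=\theta^*$. Hence $(u-d)(\varphi(\theta)-\kappa\theta)=0$, and
$$u\varphi'(\theta)-\kappa(u-d)=\frac{2-\varepsilon+d\varphi(\theta)}{\theta}\ge(1-\varepsilon/2)\beta(d).$$
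Take $\bar t=t+(u-d)\log n/n$. Then $n(\bar t-\underline t)\sim u\log n$ and $\tilde{\mathbb E}L\sim(2-\varepsilon)\log n$, and (A.4) follows.

*Step 2: low forecasts are rare.* Under $\tilde{\mathbb P}$, the variance of $L$ is $n\int f^2\varphi_h''(f)\,dr=O(\log n)$. Since $\tilde{\mathbb E}Q_0(r)\le Kn$, the variance of $I$ is $O(n(\bar t-\underline t))=o(b_n^2)$. By Chebyshev's inequality, with $\tilde{\mathbb P}$-probability $1-o(1)$,
$$L\le(1-\varepsilon/4)\Lambda_n\qquad\text{and}\qquad \kappa n(\bar t-t)+I<-(1-3\varepsilon)B_n(t).$$
On $A_t$, the second inequality and (A.3) force $\tau\le\bar t$. Therefore
$$\mathbb P(\underline t<\tau\le\bar t)\ge e^{-(1-\varepsilon/4)\Lambda_n}\big(\mathbb P(A_t)-o(1)\big).$$

For each value of $\tau$, the set of $t$ with $\underline t<\tau\le\bar t$ has length at most $K\Delta^\circ\log n$. So the integral of the left side over $[\varepsilon,T-2\varepsilon]$ is at most
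$$K\Delta^\circ\log n\cdot\mathbb P(\tau\le T-\varepsilon)=O\big(e^{-\Lambda_n}\log^2n\big).$$
It follows that $\int_\varepsilon^{T-2\varepsilon}\mathbb P(A_t)\,dt\to0$.

Finally, $\mathbb P(\tau\le t)\to0$ and $\mathbb EW(t)^2\le Kn\Delta=o(b_n^2)$. Outside $A_t\cup\{\tau\le t\}\cup\{|W(t)|>\varepsilon B_n(t)\}$, equation (2) gives $Q_0(t)\ge(1-4\varepsilon)B_n(t)$. Since $\varepsilon$ is arbitrary, the lemma follows. ■

**Proof of Lemma 3.** Consider the compensated arrival clocks and cancellation counts of all levels, and the compensated volume of others' market orders. Let $G$ be the event that each of these martingales stays within $\eta_nn$ of zero on $[0,T]$. By the Burkholder–Davis–Gundy inequality, the supremum of the volume martingale has moment of order $p\wedge2$ at most $Kn$. The other suprema have second moment at most $Kn$. Hence
$$n\mathbb P(G^c)\le K\eta_n^{-2}n^{2-(p\wedge2)}=o(m_n).$$

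*Step 1: paths in stage (a).* The policy buys at time $0$, and each purchase at a time $s$ leaves $Y(s)\ge H(s)$. If $s$ is the last purchase time up to $t$, then (1)–(2) give
$$e^{\gamma(t-s)}X(t)\ge H(s)+\kappa n\int_s^te^{\gamma(r-s)}dr+\int_{\underline s}^te^{\gamma(r-s)}dM(r).\tag{A.5}$$

On $G$, integration by parts shows that $W(t)$ and the last integral are $O(\eta_nn)$. Thus $X(t)<H(t)+1+W(t)\le K\eta_nn$. Combining this with (A.5), and then with (1), we obtain throughout stage (a)
$$t-s\le\zeta_n:=K\eta_n,\qquad |X(t)|\le K\eta_nn,\qquad S(t)=n(q_0+\kappa t)+O(\eta_nn).\tag{A.6}$$
Since $C>q_0+\kappa T$, the total order size never restricts a stage (a) purchase on $G$.

If $\tau<T$, the right side of (A.5) is nonpositive at $t=\tau$, and again $t-s\le\zeta_n$ on $G$. When $\Delta=0$, we evaluate (A.5) before the stage (b) purchase at $\tau$; the queue has then already been emptied by another participant.

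*Step 2: an exponential bound.* Under (B), put $h=\infty$ and $\kappa'=\kappa$. Under (P), put $h=b_n/\log^2n$ and $\kappa'=\kappa/2$. Call a market order *large* if its size exceeds $h$. Let $M^h$ be $M$ with the large orders and their compensator removed. Let $\mathbb P'$ denote probability conditional on all large orders in $[0,T]$. This conditioning does not change the law of the other Poisson measures.

For bounded deterministic $f$, the exponential of
$$-\int f\,dM^h-\int\Big(n\varphi_h(f)+\gamma Q_0\,(e^f-1-f)\Big)dr$$
is a positive local martingale under $\mathbb P'$. On $G$, (A.6) bounds the second integrand by $n\psi(f)$, where
$$\psi(y):=\varphi_h(y)+K\eta_n(e^y-1-y).$$
The maximal inequality gives, for fixed $u$ and $z$,
$$\mathbb P'\Big(G,\ \exists\,t\in[u,T):\ -\int_u^tf\,dM^h-n\int_u^t\psi(f)\,dr\ge z\Big)\le e^{-z}.\tag{A.7}$$

Divide time into cells $[s_j,s_{j+1})$ of length $\ell:=(\Delta+b_n/n)/\log^2n$. There are at most $K\log^2n/\Delta^\circ$ cells.

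In the logarithmic regime, $n\ell\to0$ and $\psi(y)=\varphi(y)+o(y^2)$ uniformly on bounded sets. In the large-stock regime, uniformly for $|y|\le K\log n/b_n$,
$$\psi(y)\le(1+o(1))\frac{\sigma_h^2y^2}{2},\qquad \sigma_h^2|y|\to0,\qquad n\ell\sigma_h^2=o\Big(\frac{b_n^2}{\log n}\Big),\tag{A.8}$$
and
$$n\sigma_h^2\int_{\underline{s_j}}^{s_{j+1}}e^{2\gamma(r-s_j)}dr\le nv(s_j\wedge\Delta)+o\Big(\frac{b_n^2}{\log n}\Big)=O\Big(\frac{b_n^2}{\log n}\Big).\tag{A.9}$$
The first claim in (A.8) holds because $y\xi\to0$ uniformly over orders that are not large. When $\sigma^2<\infty$, the others follow from $n\Delta\le b_n^2/\log n$ and $b_n/\log n\to\infty$. When $\alpha\le2$, they follow from $\sigma_h^2\le Kb_n^{2-p}$ and $b_n^p\ge n^{1+c'}$.

*Step 3: one cell.* For $x>0$, let $E_j(x)$ be the event that $G$ holds and, for some $s$ in cell $j$ and some $t\in[s,s+\zeta_n]$ with $t<T$,
$$-\int_{\underline s}^te^{\gamma(r-s)}dM^h(r)\ge x+\kappa'n\int_s^te^{\gamma(r-s)}dr.\tag{A.10}$$
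Suppose that $\psi(y)\le\kappa'y$ for $0\le y\le\theta e^{\gamma(\zeta_n+\ell)}$. We claim that
$$\mathbb P'(E_j(x))\le n^{-3}+\exp\Big(-\theta(x-\varepsilon b_n)+n\int_{\underline{s_j}}^{s_{j+1}}\psi\big(\theta e^{\gamma(r-s_j)}\big)dr\Big).\tag{A.11}$$

First apply (A.7) with $u=\underline{s_j}$ and $f(r)=-\frac{4\log n}{\varepsilon b_n}e^{\gamma(r-s_j)}$. Over $[u,u+\ell]$, the term $n\int\psi(f)$ is $o(\log n)$ in both regimes. So, except on a subset of $G$ of probability at most $n^{-3}$,
$$\int_{\underline{s_j}}^{\underline s}e^{\gamma(r-s_j)}dM^h(r)\le\varepsilon b_n\qquad\text{for all }s\text{ in cell }j.$$

Now let $f(r)=\theta e^{\gamma(r-s_j)}$. Multiply (A.10) by $\theta e^{\gamma(s-s_j)}$ and use the last display to get
$$-\int_{\underline{s_j}}^tf\,dM^h\ \ge\ \theta(x-\varepsilon b_n)+\kappa'n\int_s^tf\,dr\ \ge\ \theta(x-\varepsilon b_n)+n\int_s^t\psi(f)\,dr .$$
Since $\psi\ge0$ and $s<s_{j+1}$, a second use of (A.7) proves (A.11).

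*Step 4: choice of $\theta$.* Let $x_j:=B_n(s_j)+4\varepsilon b_n$. We show that for $x=x_j$ the exponent in (A.11) can be made at most $-(1+c')\Lambda_n$.

In the logarithmic regime, fix $\theta<\theta^*$ with $2+d\varphi(\theta)\le\theta(\beta(d)+\varepsilon)$. The condition on $\psi$ holds because $\theta<\theta^*$. Since $b_n\ge\log n$, the exponent is at most $-(2+2\varepsilon\theta-o(1))\log n$, as required.

In the large-stock regime, put
$$V_j:=nv(s_j\wedge\Delta)+\varepsilon^2b_n^2/\Lambda_n,\qquad \theta:=\sqrt{2\Lambda_n/V_j}.$$
Then $\theta b_n\asymp\Lambda_n$, so (A.8) gives the condition on $\psi$. By (A.8)–(A.9), the integral term in (A.11) is at most $(1+o(1))\Lambda_n$. Moreover,
$$2\Lambda_n=\theta\sqrt{2\Lambda_nV_j}\le\theta\big(B_n(s_j)+\sqrt2\,\varepsilon b_n\big).$$
Thus $\theta(x_j-\varepsilon b_n)\ge2\Lambda_n+\varepsilon\theta b_n$, which gives the required exponent.

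Sum over the cells and use $e^{-\Lambda_n}/\Delta^\circ=\sqrt{n\Delta^\circ}/n\le b_n/n$. This gives
$$\mathbb P\Big(\bigcup_jE_j(x_j)\Big)=o(b_n/n).\tag{A.12}$$

Under (P) we also need the smaller margin $x=2\varepsilon b_n$. Take $\theta=\vartheta\log n/b_n$. By (A.8)–(A.9), the exponent is at most $(-\varepsilon\vartheta+K\vartheta^2)\log n$. A small constant $\vartheta$ yields
$$\mathbb P'\big(E_j(2\varepsilon b_n)\big)\le n^{-c'}.\tag{A.13}$$

*Step 5: the ways to deplete the queue.* On $G\cap\{\tau<T\}$, let $s$ be the last stage (a) purchase time up to $\tau$, and let $j$ be its cell. Since $B_n$ is nondecreasing, $H(s)\ge x_j$. The compensator of the large orders contributes positively to $M$ and can be dropped from (A.5). So if no large order falls in $(\underline s,\tau]$, then $E_j(x_j)$ occurs. Under (B), (A.12) completes the proof.

Under (P), $b_n^{1+\alpha}\ge n^2$. The expected number of large orders is therefore at most
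$$Knh^{-\alpha}\le K(b_n/n)\log^{2\alpha}n .$$
The probability of two or more is at most the square of this, which is $o(b_n/n)$. The probability that an order at some time $r\le t$ exceeds $H_*(r)$ is at most the first term on the right of (6).

It remains to treat exactly one large order, at a time $r\in(\underline s,\tau]$, with size $y\le H_*(r)$. It subtracts $e^{\gamma(r-s)}y\le e^{\gamma\zeta_n}y$ from the right side of (A.5). There are two cases.

- If $r>s+w_n$, half of the drift term in (A.5) is at least $2\max H$ and covers this amount. Then $E_j(x_j)$ occurs.
- Otherwise $|r-s|\le w_n$, so $e^{\gamma\zeta_n}y\le H(s)-2\varepsilon b_n$. Then $E_j(2\varepsilon b_n)$ occurs for one of the $O(\log^2n)$ cells within $w_n$ of $r$.

The first case is covered by (A.12). By (A.13), the second has probability at most $K(b_n/n)\,n^{-c'}\log^{2\alpha+2}n=o(b_n/n)$. This proves (6). The last assertions of the lemma follow from $H_*\ge\varepsilon b_n$ and $nb_n^{-\alpha}=(m_n/b_n)^{1+\alpha}\,b_n/n$. ■

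**Proof of Lemma 4.** By Lemma 3, $\mathbb E(T-\tau)^+=O(b_n/n)$. The error terms in Lemma 1 are therefore $o(b_n)$, and it suffices to bound $\mathbb EZ$.

Each queue is at most its initial length plus a Poisson count of mean $n\lambda T$. Hence $\mathbb E[Z;A]\le Kn\mathbb P(A)+O(1)$ for every event $A$. In particular, $\mathbb E[Z;G^c]=o(b_n)$.

On $G$, we have $Q_0(t)\le H(t)+1+|W(t)|$ for $t<T$. The mean of $|W(t)|$ is $O(\sqrt{n\Delta})$ if $\sigma^2<\infty$, and $O(n^{1/p})$ otherwise. Both are $o(b_n)$, so
$$\mathbb E\Big[\int_0^TQ_0\,dt;\ G\Big]\le\int_0^TH\,dt+o(b_n).$$

Also on $G$, each level with $a_t<i<N$ holds $n\bar q+O(\eta_nn)$ lots, by solving its linear balance equation. If $\tau\ge T$, then (A.6) and Assumption 3 show that the final purchase empties all levels below $k$ and ends at level $k$. In that case $Z=k\gamma\int_0^TQ_0\,dt$. This proves the first claim.

Now let $\Delta_n\to0$, and work on $G\cap\{\tau<T\}$. Add the balance equations of levels $0$ and $1$, using $\int_0^\tau Q_0\,dt=O(\eta_nn)$ and $\gamma\int_0^\tau Q_1\,dt=n\lambda\tau+O(\eta_nn)$. For $t\ge\tau$ this gives
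$$Q_1(t)=n(q_0+\bar q+\kappa t)-S(t)-\gamma\int_\tau^tQ_1\,dr+O(\eta_nn),\tag{A.14}$$
as long as the right side stays positive. By (A.6), it equals $n\bar q+O(\rho_n^2n)$ before $\tau+\Delta$. After that time, while the order is unfinished, stage (b) and Gronwall's inequality give
$$Q_1(t)=\rho_nn\,e^{-\gamma(t-\tau-\Delta)}+O(\rho_n^2n)>0 .$$
So level $1$ survives until the order is complete or time $T$ is reached. Over that period, $\int Q_1\,dt=o(n)$.

The order can finish before $T$ only if $k=1$, and then nothing is bought above level $k$. Otherwise, (A.14) gives $S(T^-)+Q_1(T^-)=n(q_0+\bar q+\kappa T)+o(n)$. By Assumption 3, the final purchase again empties all levels below $k$ and ends at level $k$. In both cases,
$$Z=k\gamma\int_0^TQ_0\,dt+\kappa n(T-\tau)+o(n),$$
uniformly on the event. That event has probability $O(b_n/n)$, so the second claim follows. ■

**Proof of Theorems 1–3.** Under (B), put $\Gamma_n:=k\delta\gamma\int_0^TB_n\,dt$, which is the expression in Theorem 2. In every case $\Gamma_n\asymp b_n$, and its integrand is $O(b_n)$. By passing to subsequences, we may assume that one of the two regimes holds and that $\Delta_n$ converges.

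*Upper bounds.* Lemmas 3–4 give $R_n=O(b_n)$ in all cases. Under (B), and under (P) with $m_n=o(b_n)$, they give
$$R_n\le k\delta\gamma\int_0^TH\,dt+o(b_n)\le\Gamma_n+4\varepsilon k\delta\gamma Tb_n+o(b_n).\tag{A.15}$$
This covers the case $\alpha\ge3$ with $\lim\Delta_n>0$.

Under (P) with $\Delta_n\to0$, integrate (6) over $t$ and use the second claim of Lemma 4:
$$\frac{R_n}{\delta}\le\int_0^T\Big(k\gamma H(r)+\kappa\nu n^2(T-r)\,\mathbb P\big(\xi>H_*(r)\big)\Big)dr+o(b_n).$$
Here $w_n\to0$, $B_n$ is constant on $[\Delta,T]$, and the functions $U_n/b_n$ are equicontinuous. Hence $H_*(r)\ge\max\{B_n(r),U_n(r)\}$ for $r\ge\Delta+w_n$. Earlier times contribute $o(b_n)$, because $H_*\ge\varepsilon b_n$. By convexity, the infimum in $\Gamma_n$ is the value of $\Phi_n$ at $\max\{B_n,U_n\}$. So the final bound in (A.15) holds here too. Letting $\varepsilon\downarrow0$ gives $R_n\le(1+o(1))\Gamma_n$ in all the stated cases.

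*Lower bounds.* Take policies whose expected cost is within $1$ of optimal. Since $R_n\le Kb_n$, Lemma 1 and (3) give $J=O(b_n)$. Consequently,
$$\mathbb E(T-\tau)^+=O(b_n/n),\qquad R_n\ge\delta J-o(b_n).$$
Under (B), Lemma 2 now gives $R_n\ge\Gamma_n-o(b_n)$. This completes Theorem 2.

Under (P), an order of size at least $Q_0(t^-)>0$ at time $t$ forces $\tau=t$. The compensation formula therefore gives
$$J\ge\mathbb E\int_0^{\tau\wedge T}\Big(k\gamma Q_0(t)+\kappa\nu n^2(T-t)\,\bar F(Q_0(t))\Big)dt,\qquad \bar F(x):=\mathbb P(\xi\ge x).$$

Fix $\varepsilon>0$ and consider $t\le T-\varepsilon$, so that $\mathbb P(\tau>t)\to1$ uniformly. There is a constant $x_0$ with $\bar F(x)\ge(1-\varepsilon)cx^{-\alpha}$ for $x\ge x_0$. If $Q_0(t)\ge x_0$, the integrand is at least $(1-\varepsilon)\Phi_n(t,Q_0(t))$. If $Q_0(t)<x_0$, it is at least $c'n^2$, which exceeds $\inf_{x>B_n(t)}\Phi_n(t,x)$.

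Along a further subsequence, one of two cases holds.

- If $\sqrt{n\Delta\log n}=o(m_n)$, then $B_n(t)<U_n(t)$ for $t\le T-\varepsilon$. The constraint in $\Gamma_n$ is inactive, so $\Phi_n(t,Q_0(t))\ge\inf_{x>B_n(t)}\Phi_n(t,x)$.
- If $m_n=O(\sqrt{n\Delta\log n})$, Lemma 2 gives $Q_0(t)\ge(1-\varepsilon)B_n(t)$ outside a set of $dt\otimes\mathbb P$-measure $o(1)$. Since $\Phi_n(t,(1-\varepsilon)x)\ge(1-\varepsilon)\Phi_n(t,x)$, the same bound holds off that set with an extra factor $1-\varepsilon$.

In both cases $\delta J\ge(1-\varepsilon)^2\Gamma_n-O(\varepsilon b_n)-o(b_n)$, where the constant in $O(\varepsilon b_n)$ does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ completes Theorem 3.

We have shown that every sequence of latencies has a subsequence along which $R_n/b_n$ stays bounded away from $0$ and $\infty$. The same argument applies along any subsequence of $n$. This is equivalent to the uniform statement of Theorem 1. ■
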